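# A Sharp Frequency Threshold for Monotone Data Allocation under Nonstationary Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

To identify a switching system with multiple models, unlabeled data must be allocated so that each model specializes in one source. Petridis and Kehagias proved that this happens for two sources when the switching is i.i.d. and the allocation errors vanish in the limit. We remove both assumptions. We keep their description of a scheme by two acceptance probabilities, which depend on the past through a single counter. We assume that these probabilities lie strictly between 0 and 1, have limits and have a monotone ratio, and that the switching does not react to the allocation. Take a band of source frequencies throughout which a trained model collects mostly data of its own source. We prove that specialization is almost sure for every switching sequence in the band if and only if a cross-ratio of the band is smaller than the limiting odds ratio of the scheme. We also bound the tail of the time at which the models settle. For the class of such schemes with vanishing errors, the exact requirement is that both sources have positive lower frequency. Monotonicity is unnecessary under stationary ergodic switching, but cannot be dropped in general.

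## 1 Introduction

A switching system produces observations according to

$$y(t)=\Phi_{z(t)}\big(y(t-1),\dots,y(t-M),u(t),\dots,u(t-N)\big),\tag{1}$$

where $u(t)$ is the input and the hidden variable $z(t)\in\{1,\dots,K\}$ selects the active sub-system, or *source*. An online identification scheme gives each observation to one of several models and retrains that model. It succeeds if the models *specialize*, each in a different source.

Petridis and Kehagias [1, 2] analyzed this problem for two sources. Let $N_{ij}(t)$ count the source $i$ data given to model $j$ up to time $t$, and let $X=N_{11}-N_{21}$. When $X=n$, model 1 accepts a source 1 datum with probability $f(n)$ and a source 2 datum with probability $g(n)$. Rejected data go to model 2. Suppose that $z$ is i.i.d. with both sources active, that $f,g>0$, and that $(f,g)$ tends to $(1,0)$ at $+\infty$ and to $(0,1)$ at $-\infty$. Their main theorem states that, almost surely,

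$$\frac{N_{21}}{N_{11}}\to0,\ \ \frac{N_{12}}{N_{22}}\to0\qquad\text{or}\qquad\frac{N_{11}}{N_{21}}\to0,\ \ \frac{N_{22}}{N_{12}}\to0.\tag{2}$$

The same authors give sufficient conditions for serial and parallel schemes in [3]. For particular linear algorithms, local convergence is proved in [4], and global convergence for two-component mixed regression with random labels in [5]. Related probabilistic work treats time-dependent urns [6] and random walks whose conductances change monotonically in time [7, 8]. The walk $X$ is not of these kinds, since it follows two one-way transition rules in an arbitrary order.

The hypotheses of [1] are restrictive in two ways. Switching is often not i.i.d.; the experiments of [1] use a periodic schedule. Also, observation noise prevents the error probabilities from vanishing.

In this paper $z$ is a fixed sequence whose empirical frequencies need not converge, and the errors need not vanish. For schemes in which $f/g$ is monotone, we determine exactly how far the frequencies may oscillate before specialization can fail. To our knowledge, no necessary and sufficient condition of this kind was known. As in [1], the dependence of the acceptance probabilities on $X$ alone is a modeling assumption. We do not derive it from a training algorithm.

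## 2 Example: Data Allocation with Noisy Observations

Let source 1 emit $\mu+w(t)$ and source 2 emit $-\mu+w(t)$, where $\mu>0$ and $w$ is Gaussian white noise. Idealize the prediction of model 1 as $m(X(t-1))$, where $m$ increases from $-\mu$ to $\mu$. The model accepts a datum when its prediction error is at most $\varepsilon$. With $H(x)=\Pr(|x+w(t)|\le\varepsilon)$,

$$f(n)=H(\mu-m(n)),\qquad g(n)=H(\mu+m(n)).$$

Thus $f$ increases and $g$ decreases. Their limits are $H(0)<1$ and $H(2\mu)>0$, so the theorem of [1] does not apply.

Put $r=H(2\mu)/(H(0)+H(2\mu))$. A fully trained model collects a majority of its own data when its source has frequency above $r$. One might therefore expect specialization whenever both lower frequencies exceed $r$. This is true for stationary ergodic switching and false in general. Theorem 1 shows that specialization is guaranteed for all sequences with both lower frequencies at least $a$, where $r<a\le1/2$, exactly when

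$$a>2r(1-r).\tag{3}$$

For $r=0.1$, the threshold is $0.18$.

## 3 Convergence Analysis

We state the theorems here. Convergence is proved in Section 4 and the converse statements in Section 5.

**3.1. Two Sources.** Fix $z(1),z(2),\dots\in\{1,2\}$, and let $S_i(t)$ count the source $i$ data up to time $t$. We have $X(0)=0$. Given $z$ and all earlier allocations, model 1 accepts $y(t)$ with probability $f(X(t-1))$ if $z(t)=1$, and with probability $g(X(t-1))$ if $z(t)=2$. A random $z$ is handled by conditioning on the whole sequence. We use the following conditions.

**C1** For all $n\in\mathbb Z$, $0<f(n),g(n)<1$. The limits $f_\pm=\lim_{n\to\pm\infty}f(n)$ and $g_\pm=\lim_{n\to\pm\infty}g(n)$ exist.

**C2** The ratio $\rho(n)=f(n)/g(n)$ is nondecreasing.

**A** $f_+=g_-=1$ and $f_-=g_+=0$.

Condition C2 holds if $f$ increases and $g$ decreases, which is the property used informally in Section 2 of [1]. Condition A is the limit assumption of [1], and Theorem 1 does not require it.

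At source 1 frequency $\pi$, the outward drifts of $X$ near $\pm\infty$ are

$$D_+(\pi)=f_+\pi-g_+(1-\pi),\qquad D_-(\pi)=g_-(1-\pi)-f_-\pi .$$

We say that $z$ *lies in the band* $[a,b]$ if all limit points of $S_1(t)/t$ belong to $[a,b]$. We consider bands on which both drifts are positive:

**B** $0<a\le b<1$, $D_+(a)>0$ and $D_-(b)>0$.

Condition B implies $f_+g_->f_-g_+$. Define the *odds ratio* of the scheme and the *cross-ratio* of the band by

$$\Lambda=\frac{f_+g_-}{f_-g_+}\in(1,\infty],\qquad \kappa=\frac{D_+(b)\,D_-(a)}{D_+(a)\,D_-(b)}\in[1,\infty).$$

The scheme *specializes* if, for one choice of the sign,

$$\frac{N_{11}(t)}{S_1(t)}\to f_\pm,\qquad \frac{N_{21}(t)}{S_2(t)}\to g_\pm,\qquad \liminf_{t\to\infty}\frac{\pm X(t)}{t}>0 .$$

Under A, and with both lower frequencies positive, this implies (2). Let $L=\sup\{t:X(t)=0\}$ be the time after which model 1 keeps its majority source.

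**Theorem 1** *Assume C1, C2 and B.*

*(i) If $\kappa<\Lambda$, then for every $z$ in the band $[a,b]$ the scheme specializes almost surely. Moreover,*

$$\limsup_{t\to\infty}\frac{\log\Pr(L\ge t)}{\log t}\le1-\frac{\log\Lambda}{\log\kappa},\tag{4}$$

*where the right side is $-\infty$ if $\Lambda=\infty$ or $\kappa=1$.*

*(ii) If $\kappa\ge\Lambda$, then for every $\eta>0$ there is a sequence $z$ in the band such that, with probability at least $1-\eta$, $X$ changes sign infinitely often and $X(t)/t\to0$.*

In case (ii), model 1 accumulates asymptotically equal amounts of data from the two sources. The threshold compares two growth rates. A round trip of $X$ between large positive and large negative values multiplies the uncertainty about $X$ by $\Lambda$. The band allows the elapsed time to grow by a factor of at most $\kappa$ during such a trip.

If the frequency converges, we may take $\kappa=1$. In the example of Section 2, with $b=1-a$, we have $\Lambda=((1-r)/r)^2$ and $\kappa=((1-a-r)/(a-r))^2$, which gives (3).

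The next theorem identifies all switching sequences for which the conclusion of [1] survives.

**Theorem 2** *Fix $z$. If $\liminf S_i(t)/t>0$ for $i=1,2$, then (2) holds almost surely for every scheme satisfying C1, C2 and A, and $\Pr(L\ge t)$ decays faster than every power of $t$. Otherwise there is a scheme satisfying C1, C2 and A for which (2) has probability zero.*

The third theorem describes the role of C2.

**Theorem 3** *(i) Assume C1. Let $z$ be stationary and ergodic, with $\pi=\Pr(z(1)=1)$ and $D_\pm(\pi)>0$. Then the scheme specializes almost surely. If $z$ is i.i.d., $f$ and $g$ may also take the value 1.*

*(ii) There is a scheme satisfying C1 and A with the following property. For every $\eta>0$ there is a sequence $z$ with $S_1(t)/t\to1/2$ such that, with probability at least $1-\eta$, $X$ changes sign infinitely often and $X(t)/t\to0$.*

Part (i) contains Theorems 1 and 2 of [1]. Part (ii) shows that the conditions of [1] do not suffice for deterministic switching, even when the frequencies converge.

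Two further hypotheses of Theorem 1 are needed. If $f(0)=g(1)=1$ were allowed, the sequence $1,2,1,2,\dots$ would keep $X$ in $\{0,1\}$. If the switching could react to $X$, it could do the same for any scheme, by activating source 1 when $X=0$ and source 2 when $X=1$.

**3.2. Many Sources.** In [1] it is proposed to split off one source at a time, treating the remaining sources as one composite source. The stream reaching the second stage need not be i.i.d., so the two-source theorem of [1] does not apply to it directly. Theorem 2 does.

Arrange schemes in a binary tree with levels $1,\dots,K-1$. Each node divides its data between its two children, using its own independent randomization. Assume that each node of level $k$ follows Section 3.1 and satisfies C1, C2 and A, with source $k$ as its first source and all other sources as its second.

**Corollary 4** *Suppose that all $K$ sources have positive lower frequency. Then almost surely each source has a node or leaf which, up to time $t$, receives all but $o(t)$ of the data of that source and only $o(t)$ other data.*

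*Proof.* Suppose that a node of level $k$ receives, up to $o(t)$ errors, exactly the data of sources $k,\dots,K$. This is true of the root. Conditionally on the randomization of its ancestors, the node receives a fixed sequence in which both of its sources have positive lower frequency. By Theorem 2, up to $o(t)$ errors, one child receives source $k$ and the other receives sources $k+1,\dots,K$. Continue by induction. ∎

## 4 A Connection to Upcrossing Inequalities

We use the maximal form of Azuma's inequality [9]: a martingale with $n$ increments bounded by $d$ moves a distance $x$ from its starting value with probability at most $2\exp(-x^2/(2nd^2))$. The letters $c,C$ denote positive constants.

**4.1. Two Estimates for Arbitrary Switching.** Assume C1 and C2. The law $p_t$ of $X(t)$ satisfies $p_t=p_{t-1}Q_{z(t)}$, where

$$(mQ_1)(n)=f(n-1)m(n-1)+(1-f(n))m(n),$$
$$(mQ_2)(n)=g(n+1)m(n+1)+(1-g(n))m(n).$$

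Call $m\ge0$ *excessive* if $mQ_1\le m$ and $mQ_2\le m$. This means that $fm$ is nondecreasing and $gm$ is nonincreasing. By C2, the functions $1/f$, $1/g$ and $1/(f+g)$ are all excessive.

Fix an integer $R\ge1$ and put $\theta=\rho(-R)/\rho(R)$. Let $n_j=R$ for odd $j$ and $n_j=-R$ for even $j$. Set $T_0=0$, and let $T_j$ be the first time after $T_{j-1}$ at which $X=n_j$.

When time is reversed with respect to $1/f$, the process $\rho(X)$ becomes a nonnegative supermartingale. The next lemma is essentially Dubins' upcrossing inequality [10] for that process. We give a direct proof.

**Lemma 5** *For every $z$ and all $k,t\ge1$, $\ \Pr(T_{2k}\le t)\le t\,\theta^k f(0)/f(-R)$.*

*Proof.* Put $m^j_t(n)=\Pr(X(t)=n,\ T_j\le t)$. Since $m^0_0\le f(0)/f$ and $1/f$ is excessive, $m^0_t\le f(0)/f$ for all $t$.

For $j\ge1$ we have $m^j_0=0$ and $m^j_t\le m^{j-1}_t$. Also, $m^j_t(n)=(m^j_{t-1}Q_{z(t)})(n)$ for $n\ne n_j$. Induction on $t$ therefore gives the following rule: if $m$ is excessive and $m^{j-1}_t(n_j)\le m(n_j)$ for all $t$, then $m^j_t\le m$ for all $t$.

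Suppose that $m_t^{2k-2}\le\alpha/f$ for all $t$. At $R$, this bound equals $\alpha/(\rho(R)g)$. By the rule, $m_t^{2k-1}\le\alpha/(\rho(R)g)$ everywhere. At $-R$, the new bound equals $\alpha\theta/f$, so the rule gives $m_t^{2k}\le\alpha\theta/f$.

Hence $m_t^{2k}\le\theta^kf(0)/f$. Finally, $\Pr(T_{2k}\le t)\le\sum_{s=1}^tm_s^{2k}(-R)$. ∎

Let $V_M(t)$ count the times $0\le s<t$ at which $|X(s)|\le M$. We bound it by an energy argument in the manner of Nash [11].

**Lemma 6** *Suppose that $\rho$ is not constant. For every $M$ and $\varepsilon>0$ there are $c,C$ such that $\Pr(V_M(t)>\varepsilon t)\le Ce^{-c\sqrt t}$ for all $z$ and $t$.*

*Proof.* Start the chain at a site $x$. Put $w=1/(f+g)$, $\varphi_t=p_t/w$ and $E_t=\sum_nw(n)\varphi_t(n)^2$. Suppose that $z(t)=1$, and write $\varphi=\varphi_{t-1}$. Then $\varphi_t(n)=\alpha_n\varphi(n-1)+\beta_n\varphi(n)$, where

$$\alpha_n=\frac{f(n-1)w(n-1)}{w(n)}>0,\qquad\beta_n=1-f(n)>0,\qquad\alpha_n+\beta_n\le1.$$

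The last inequality is strict at a site $n_*$ with $\rho(n_*-1)<\rho(n_*)$. We have

$$\sum_nw(n)\big[\alpha_n\varphi(n-1)^2+\beta_n\varphi(n)^2\big]=E_{t-1}.$$

The identity $(\alpha u+\beta v)^2=(\alpha+\beta)(\alpha u^2+\beta v^2)-\alpha\beta(u-v)^2$ then gives

$$E_{t-1}-E_t\ge c\,\varphi(n_*)^2+\sum_nw(n)\alpha_n\beta_n\big(\varphi(n)-\varphi(n-1)\big)^2 .$$

Now $\varphi(x)$ is $\varphi(n_*)$ plus finitely many neighboring differences. By Cauchy–Schwarz, $\varphi_{t-1}(x)^2\le C_x(E_{t-1}-E_t)$. The case $z(t)=2$ is the mirror image, with $g$ in place of $f$ and strict inequality at $n_*-1$.

Summing over $t$ shows that $\sum_tp_t(x)^2$ is bounded uniformly in $z$. The expected number of visits to $x$ during the first $t$ times is therefore at most $C_x'\sqrt t$.

By uniformity in $z$ and the strong Markov property, the conditional expected number of visits to $[-M,M]$ in the $t$ steps following any stopping time is at most $C\sqrt t$. Put $\ell=\lceil2C\sqrt t\rceil$. Applying Markov's inequality after every $\ell$ visits gives $\Pr(V_M(t)\ge j\ell)\le2^{-j}$. Take $j=\lfloor\varepsilon t/\ell\rfloor$. ∎

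**4.2. Proof of Theorem 1(i).** Since $\Lambda>1$, the ratio $\rho$ is not constant. Define

$$\Delta_+=f_+S_1-g_+S_2,\qquad\Delta_-=g_-S_2-f_-S_1,\qquad q=\Delta_-/\Delta_+ .$$

Then $\Delta_\pm(u)=uD_\pm(S_1(u)/u)\le u$. By B, there is $\gamma\ge2$ such that $\Delta_\pm(u)\ge2u/\gamma$ for large $u$. Also, $\limsup q\le\kappa\liminf q$.

Fix $R\ge1$, $\kappa'>\kappa$ and $\delta\in(0,1)$. Choose $\lambda\in(1,2]$ with $\lambda^2\kappa<\kappa'$, and define $\varepsilon$ by $7\varepsilon\gamma/2=1-1/\lambda$. Choose $M\ge R$ such that $f(n)$ and $g(n)$ are within $\varepsilon$ of their limits for $|n|>M$. Consider the martingales

$$Y_1(u)=N_{11}(u)-\!\!\sum_{s\le u,\,z(s)=1}\!\!f(X(s-1)),\qquad Y_2(u)=N_{21}(u)-\!\!\sum_{s\le u,\,z(s)=2}\!\!g(X(s-1)).$$

Let $t$ be large and put $t_0=t^\delta$. Let $\Omega_t$ be the event that, for all $u\ge t_0$,

$$V_M(u)\le\varepsilon u\qquad\text{and}\qquad\max_{s\le u}|Y_i(s)|\le\varepsilon u\quad(i=1,2).$$

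Lemma 6 and Azuma's inequality give $\Pr(\Omega_t^c)\le C\exp(-ct^{\delta/2})$. In Steps 1 and 2 we work on $\Omega_t$.

*Step 1: one-sided intervals.* Suppose that $u\ge t_0$, that $|X(s)|,|X(u)|\le R$, and that $X\ge-R$ on $[s,u]$. Then $X(u)-X(s)$ differs from $\Delta_+(u)-\Delta_+(s)$ by at most $6\varepsilon u$. Indeed, the martingales contribute at most $4\varepsilon u$, the steps from $[-M,M]$ at most $\varepsilon u$, and the remaining steps at most $\varepsilon u$.

For large $t$ we have $2R\le\varepsilon u$, so

$$\Delta_+(u)-\Delta_+(s)\le7\varepsilon u\le(1-1/\lambda)\Delta_+(u).$$

Consequently

$$\Delta_+(u)\le\lambda\Delta_+(s)\qquad\text{and}\qquad u\le\gamma s.\tag{5}$$

If instead $X\le R$ on $[s,u]$, then (5) holds with $\Delta_-$ in place of $\Delta_+$.

*Step 2: a late zero forces many crossings.* Suppose that $X(\tau)=0$ for some $\tau\ge t$. If $\gamma T_j<t$, apply Step 1 to $[T_j,\min(T_{j+1},\tau)]$. The right endpoint is at most $\max(t_0,\gamma T_j)<\tau$, and hence

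$$T_{j+1}\le\max(t_0,\gamma T_j).$$

In particular, the first odd index $j_0$ with $T_{j_0}\ge t_0$ satisfies $T_{j_0}\le\gamma^2t_0$.

Let $j\ge j_0$ be odd, with $\gamma^2T_j<t$. Then $T_{j+1}$ and $T_{j+2}$ are finite. We have $X\ge-R$ on $[T_j,T_{j+1}]$ and $X\le R$ on $[T_{j+1},T_{j+2}]$. For large $t$, two applications of (5) give

$$\Delta_+(T_{j+2})=\frac{\Delta_-(T_{j+2})}{q(T_{j+2})}\le\lambda\,\frac{q(T_{j+1})}{q(T_{j+2})}\,\Delta_+(T_{j+1})\le\kappa'\Delta_+(T_j).$$

By induction, $T_{j_0+2k}\le\gamma^3(\kappa')^kt_0$ as long as $\gamma^5(\kappa')^kt_0<t$. The largest such $k$ is

$$k(t)=(1-\delta)\frac{\log t}{\log\kappa'}+O(1),$$

and it satisfies $T_{2k(t)}\le t$.

*Step 3: conclusion.* By Step 2 and Lemma 5,

$$\Pr(L\ge t)\le C\exp(-ct^{\delta/2})+Ct\,\theta^{k(t)}.$$

Thus the left side of (4) is at most $1-(1-\delta)\log(1/\theta)/\log\kappa'$. Letting $R\to\infty$, $\delta\to0$ and $\kappa'\downarrow\kappa$ proves (4), because $1/\theta\to\Lambda$.

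Since $\kappa<\Lambda$, the bound (4) is negative. Hence $L<\infty$ almost surely, and $X$ eventually has a constant sign. By Borel–Cantelli, $Y_i(t)=o(t)$, and $V_M(t)=o(t)$ for every $M$. For the eventual sign of $X$, it follows that

$$N_{11}=f_\pm S_1+o(t),\qquad N_{21}=g_\pm S_2+o(t),\qquad\pm X=\Delta_\pm+o(t).$$

This is specialization. ∎

The first assertion of Theorem 2 follows. Under A, every band inside $(0,1)$ satisfies B, and $\Lambda=\infty$.

**4.3. Proof of Theorem 3(i).** Let $U_t$ be i.i.d. uniform variables independent of $z$. Let model 1 accept $y(t)$ when $U_t$ is at most the relevant acceptance probability. Choose $0<\varepsilon<\min D_\pm(\pi)$. Choose $R$ such that $f(n)$ and $g(n)$ are within $\varepsilon$ of their limits for $|n|\ge R$. Put

$$\Xi_n=\sum_{t\le n}\Big(\mathbf 1\{z(t)=1,\ U_t\le f_+-\varepsilon\}-\mathbf 1\{z(t)=2,\ U_t\le g_++\varepsilon\}\Big).$$

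The pair $(z,U)$ is stationary and ergodic, so $\Xi_n/n$ has a positive limit. Hence $I_m=\inf_{n\ge m}(\Xi_n-\Xi_m)$ is finite and is $o(m)$. If $X(m)+I_m\ge R$, the later increments of $X$ dominate those of $\Xi$, and $X\to+\infty$.

Let $\psi(x,z)$ be the probability, given $z$, that $|X|\to\infty$ when the chain starts at $x$. Since $I_0$ is finite, $\psi(x,z)\to1$ as $x\to+\infty$. The same holds at $-\infty$ by symmetry.

For fixed $x$, there is a positive probability that, up to time $m$, every source 1 datum is accepted and every source 2 datum is rejected. Given $z$, this event is independent of $I_m$. Moreover, $\Pr(x+S_1(m)+I_m\ge R\mid z)\to1$. Thus $\psi(x,z)>0$ for each $x$, and so $\psi(z)=\inf_x\psi(x,z)>0$ almost surely.

Let $\sigma$ be the shift. The sequence $\psi(\sigma^tz)$ is stationary and positive, so its upper limit is positive almost surely. It is a lower bound for the probability that $|X|\to\infty$, given $z$ and the first $t$ allocations. By Lévy's zero–one law, $|X|\to\infty$ almost surely. Specialization follows from $Y_i(t)=o(t)$, as in Step 3.

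If $z$ is i.i.d. and $0<f,g\le1$, then $X$ is a homogeneous Markov chain. The same proof works without conditioning on $z$, using $m$ consecutive accepted source 1 data to reach $x+m$. ∎

## 5 Counterexamples

Define two clocks by $F(0)=G(0)=0$ and

$$F(n+1)-F(n)=1/f(n),\qquad G(n)-G(n-1)=1/g(n).$$

During a run of source 1, $F(X(t))-t$ is a martingale. During a run of source 2, $G(X(t))+t$ is a martingale.

**A. Proof of Theorem 1(ii).** Here $1<\Lambda\le\kappa<\infty$. All four limits are therefore positive, and $f,g\ge p$ for some $p>0$. Put $\rho_+=f_+/g_+$. As $n\to\pm\infty$, we have $F(n)/n\to1/f_\pm$ and $G(n)/n\to1/g_\pm$.

*Parameters.* Choose $\varepsilon_k\downarrow0$ with $\varepsilon_k\ge\kappa^{-k/3}$, such that $f(n)$, $g(n)$, $F(n)/n$ and $G(n)/n$ are within $\varepsilon_k$ of their limits for $|n|\ge\kappa^{k/2}$. At some index $k$ with $\varepsilon_k\le1$, set $\delta_k=\varepsilon_k^{1/5}$ and $P_k=\kappa^k$. From there on, define

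$$\delta_{k+1}=\max\{\varepsilon_{k+1}^{1/5},\ \delta_k(1-\delta_k/12)\},\qquad P_{k+1}=\kappa(1+\delta_k)P_k,\qquad h_k=\lfloor\delta_k^2P_k\rfloor .$$

Then $\delta_k\downarrow0$, $P_k\ge\kappa^k$, and

$$P_k^{2/3}\le\varepsilon_kP_k\le\delta_k^5P_k,\qquad\delta_{k+1}^3\ge\delta_k^3(1-\delta_k/4).\tag{6}$$

*The sequence.* View a switching sequence as a lattice path, with step $(1,0)$ for source 1 and step $(0,1)$ for source 2. The linear forms $\Delta_+=f_+s_1-g_+s_2$ and $\Delta_-=g_-s_2-f_-s_1$ are coordinates on the plane. Each of $s_1,s_2$ is a positive linear combination of them. With $q_0=D_-(b)/D_+(b)$, the band corresponds to the cone $q_0\le\Delta_-/\Delta_+\le\kappa q_0$.

Let $W_k$ and $W_k'$ be lattice points nearest to the points with $(\Delta_+,\Delta_-)$-coordinates $(P_k,q_0P_k)$ and $(P_k,q_0P_{k+1})$, respectively. Stage $k$ of the path has five segments:

$$W_k\to W_k+(h_k,0)\to W_k'-(0,h_k)\to W_k'+(0,h_k)\to W_{k+1}-(h_k,0)\to W_{k+1}.$$

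Both coordinates of $W_k'-W_k$ and of $W_{k+1}-W_k'$ are positive and of order $P_k$, while $h_k=o(P_k)$. For large $k$, the second and fourth segments can therefore be followed, within a bounded distance, by paths using only the two allowed steps.

Let $z$ be the path that starts at $W_{k_0}$, for a large $k_0$. Stage $k$ stays within $o(P_k)$ of the region $q_0\le\Delta_-/\Delta_+\le\kappa(1+\delta_k)q_0$. Hence $z$ lies in the band. Below, $\Delta_\pm$ are evaluated at the current point of the path.

*Tracking.* On segments 1, 3 and 5, consider the clock martingales. On segments 2 and 4, consider $X$ minus the sum of its conditional mean increments. Each of these martingales has $O(P_k)$ bounded increments. By Azuma's inequality, if $k_0$ is large, then with probability at least $1-\eta$ none of them moves by more than $P_k^{2/3}$ in any stage $k\ge k_0$. We work on this event.

Let $e_k$ be the value of $F(X)$ when the path is at $W_k$, so that $e_{k_0}=0$. We prove by induction that $|e_k|\le\delta_k^3P_k$.

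Drop the index $k$. Write $\approx$ for equality up to $O(\varepsilon P)$, with constants depending only on the scheme and the band. The quantities $e$, $\varepsilon P$ and $\sqrt P$ are all $o(h)$. For $|n|=O(P)$ we have $F(n)\approx n/f_\pm$ and $G(n)\approx n/g_\pm$, according to the sign of $n$.

1. After the first segment, $F(X)\approx h+e$. Hence $X\approx f_+h+f_+e\approx(\Delta_+-P)+f_+e$.

2. On the second segment, $\Delta_+-P$ stays between $f_+h$ and $g_+h$, up to $O(1)$. While $X\ge\sqrt P$, each conditional mean increment of $X$ is within $\varepsilon$ of the increment of $\Delta_+$. So $X\approx(\Delta_+-P)+f_+e$ holds up to and including the first time at which $X<\sqrt P$. The right side is at least $ph-o(h)$, so there is no such time. The segment ends with $X\approx g_+h+f_+e$.

3. On the third segment, $G(X)$ goes from $\approx h+\rho_+e$ to $\approx-h+\rho_+e$. At its end,
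$$X\approx-g_-h+g_-\rho_+e\approx-(\Delta_--q_0P_{k+1})+g_-\rho_+e .$$

4. On the fourth segment, $\Delta_--q_0P_{k+1}$ stays between $g_-h$ and $f_-h$, up to $O(1)$. The argument of item 2 keeps $X\le-\sqrt P$. The segment ends with $X\approx-f_-h+g_-\rho_+e$.

5. On the fifth segment, $F(X)$ starts at $\approx-h+\Lambda e$, because $g_-\rho_+/f_-=\Lambda$. It ends at $e_{k+1}\approx\Lambda e$.

Using $\kappa\ge\Lambda$ and (6), for large $k$ we obtain

$$\frac{|e_{k+1}|}{P_{k+1}}\le\frac{\delta_k^3}{1+\delta_k}+C\delta_k^5\le\delta_k^3(1-\delta_k/4)\le\delta_{k+1}^3 .$$

This closes the induction. In every stage, $X$ takes both signs and is $O(h_k)$, while the elapsed time is eventually of order $P_k$. Hence $X(t)/t\to0$. ∎

**B. Proof of the second assertion of Theorem 2.** By symmetry, suppose that $r_j=(1+S_1(t_j))/t_j$ decreases to 0 along times $t_1<t_2<\cdots$, with $r_1<1/4$. Put $t_0=0$ and define

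$$g(0)=\tfrac12,\qquad g(n)=\sqrt{r_j}\ \ (t_{j-1}<n\le t_j),\qquad g(-n)=1-g(n),\qquad f=1-g.$$

Conditions C1, C2 and A hold.

Up to time $t_j$, each source 2 datum goes to each model with conditional probability at least $\sqrt{r_j}$. So each of $N_{21}(t_j)$ and $N_{22}(t_j)$ dominates a binomial variable with mean

$$\sqrt{r_j}\,S_2(t_j)\sim(1+S_1(t_j))/\sqrt{r_j}.$$

With probability tending to 1, both therefore exceed $S_1(t_j)$. Almost surely, then, $N_{21}>N_{11}$ and $N_{22}>N_{12}$ at infinitely many times. This excludes both alternatives in (2). ∎

**C. Proof of Theorem 3(ii).** Put $g(n)=1/2$ for $0\le n<16$. For $k\ge2$, put

$$g(n)=\begin{cases}k^{-3},&4^k\le n<2\cdot4^k,\\ k^{-1},&2\cdot4^k\le n<4^{k+1}.\end{cases}$$

Set $g(-n)=1-g(n)$ and $f=1-g$. Then C1 and A hold. The scheme is unchanged if we reflect $X$ and exchange the sources. Let $c_k=\frac32\,4^k$ and $d_k=3\cdot4^k$. The functions $f,g$ are constant within distance less than $4^k/2$ of each of $\pm c_k,\pm d_k$.

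*The sequence.* A *move* from $x$ to $y>x$ is a run of $\lceil F(y)-F(x)\rceil$ source 1 data. A move from $x$ to $y<x$ is a run of $\lceil G(x)-G(y)\rceil$ source 2 data. A *word* of level $k$ consists of the four moves

$$x_0\to d_k\to c_k\to d_k\to c_k,$$

or of their mirror images.

The sequence $z$ runs through levels $k_0,k_0+1,\dots$, for a large $k_0$. Level $k$ has $2^k$ words, alternately direct and mirrored. We take $x_0=-c_k$, except that the first word of a level has $x_0=-c_{k-1}$, and the very first word has $x_0=0$.

Each word has length between $4^k$ and $Ck^34^k$. Mirror pairs use the two sources equally often. During level $k>k_0$, we therefore have $|S_1-S_2|=O(k^34^k)$ and $t\ge8^{k-1}$. Thus $S_1(t)/t\to1/2$.

*Tracking.* During level $k$ we have $|X(t)|\le t\le Ck^38^k$, so the clock increments are $O(k^3)$. By Azuma's inequality, a clock martingale deviates by more than $3^k$ during a move with probability at most $2\exp(-c(9/4)^k/k^9)$. If $k_0$ is large, then with probability at least $1-\eta$ this happens in no move.

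Put $s=3^k+1$. On this event, a source 1 move which starts within $E$ of $x$ ends within $f(y)(E/f(x)+s)$ of $y$. This holds provided both distances lie within the intervals of constancy around $x$ and $y$. The same is true of source 2 moves, with $g$ in place of $f$.

Suppose that a direct word starts with error $E_0\le3^k$. Its successive errors satisfy

$$E_1\le k^3E_0+s\le2k^3s,\qquad E_2\le k^{-3}(kE_1+s)\le3ks,$$
$$E_3\le2E_2+s\le7ks,\qquad E_4\le k^{-3}(kE_3+s)\le8s/k\le3^k .$$

All these errors are $o(4^k)$, so the proviso holds for large $k_0$. The same bounds hold for mirrored words. By induction, the words end alternately within $3^k$ of $c_k$ and of $-c_k$, and $|X|=O(4^k)=o(t)$ throughout. ∎

## 6 Conclusions and Future Research

For two-source schemes satisfying C1 and C2, and bands satisfying B, the inequality $\kappa<\Lambda$ is necessary and sufficient for almost sure specialization under every exogenous switching sequence in the band. When the errors vanish in the limit, it holds for every band inside $(0,1)$. When they do not, oscillating frequencies can defeat a scheme which succeeds at every constant frequency in the band.

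Three questions remain open. We have not shown that the exponent in (4) is optimal. The counterexample in Section 5C violates C2 at infinitely many sites, and it would be useful to know whether finitely many violations are harmless. Finally, it remains to find the corresponding threshold for schemes whose acceptance probabilities depend on more than one counter.
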